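# On the regularity of continuum SNE embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calder, Huang, Murray and Pickarski recently derived a continuum limit for the symmetric Stochastic Neighbor Embedding (SNE). It combines a Dirichlet energy for the embedding map $T$ with a penalty on the $L^2$ norm of the density $\rho_Y$ of the embedded data. They found minimizers in $W^{1,2}$, a class containing discontinuous and unbounded maps. We ask how singular a minimizer can actually be.

For planar visualizations of data in any dimension $d\ge2$, we prove that $DT$ and $\rho_Y$ lie in $L^p$ for every finite $p$. Thus $T$ is Hölder continuous with every exponent below $1$, and the visualization is compact and connected. The threshold $1$ is sharp for $d=2$: for a single truncated Gaussian cluster, every minimizer folds and fails to be $C^{1,\beta}$ for any $\beta>0$. The main tool is a variational inequality that allows independent noise to be added to each data point in a competitor.

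## 1 Introduction

Neighbor embeddings draw a data set in $\mathbb R^d$ as a point cloud in $\mathbb R^m$, most often with $m=2$, by balancing attraction between neighbors against repulsion between all pairs. The first such method was SNE [13], whose symmetric form is the basis of t-SNE [16]. Rigorous results on SNE concern the separation of clusters [19] and the growth of the embedding under gradient flow [21]. Work on t-SNE includes large data limits [2, 17], collapse in high dimensions [14], and families of critical points [12].

For sparse graphs, Calder, Huang, Murray and Pickarski [7] identified the continuum SNE energy
$$\mathcal E[T]=\int_\Omega |DT|^2\rho_X^{1-2/d}\,dx+\log\|\rho_Y\|_{L^2(\mathbb R^m)}^2 .$$
Here $\rho_X$ is the data density and $\rho_Y$ is its pushforward under $T:\Omega\to\mathbb R^m$. They proved that a minimizer exists with $T\in W^{1,2}$ and $\rho_Y\in L^2$, and they attributed the lack of gaps in SNE plots to the smoothing effect of the first term.

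That explanation leaves out the second term, and we ask whether the smoothing survives it. Can a minimizer be discontinuous, or concentrate the data near a point? The formal Euler–Lagrange equation
$$\operatorname{div}\big(\rho_X^{1-2/d}DT\big)=\|\rho_Y\|_{L^2}^{-2}\,\rho_X\,(\nabla\rho_Y)\circ T$$
has no meaning when $\rho_Y$ is only square integrable. Comparison with harmonic maps also fails, since their repulsion can be infinite.

The closest result we know is due to Murray and Pickarski [17, Theorem 2.7]. They prove smoothness for a modified energy whose repulsion has a fixed smooth kernel, so that the right side of the equation is bounded. The repulsion in $\mathcal E$ is not a lower order term of that kind. For injective maps with $d=m$ we have $\|\rho_Y\|_{L^2}^2=\int\rho_X^2/|\det DT|$, so the energy is of compressible neo-Hookean type. Regularity and lower bounds on the Jacobian are classical difficulties for such energies [3, 4], and even smooth strongly polyconvex functionals in the plane can have singular minimizers [11]. To our knowledge, nothing beyond the existence theorem of [7] has been shown about the regularity of minimizers of $\mathcal E$ when $d\ge2$.

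### 1.1 Outline and summary of contributions

Our main result, Theorem 3.1, states that for $m=2$ and every $d\geq2$, each minimizer satisfies
$$T\in W^{1,p}(\Omega;\mathbb R^2)\quad\text{and}\quad\rho_Y\in L^p(\mathbb R^2)\qquad\text{for all }p<\infty .$$
Hence $T\in C^{0,\alpha}(\overline\Omega)$ for every $\alpha<1$, and a region of area $\varepsilon$ in the plot holds at most a fraction $C_\alpha\varepsilon^\alpha$ of the data. For $d>m\ge3$ we obtain $\rho_Y\in L^q$ for all $q<2m/(m-2)$. For $d>m=3$ we also obtain every Hölder exponent below $4/5$.

Section 2 contains the main tool. It shows that we may test minimality against a map plus *independent* Gaussian noise at each point, with an amplitude $a(x)$ of our choice. Up to logarithms, the price is $1+|\nabla a|^2$ per unit volume where the noise acts.

In Section 3 we use this tool twice. Adding noise to a harmonic replacement bounds $DT$ in terms of $\rho_Y$. Adding noise to $T$ where the plot is densest then improves the integrability of $\rho_Y$. Iterating these two steps proves the theorem.

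In Section 4 we show that a Gaussian cluster in the plane is folded, and that the minimizer is not $C^{1,\beta}$ near any point of a set of positive length. Section 5 lists open problems.

## 2 Random perturbations of the SNE energy

### 2.1 Notation and assumptions

The following is in force throughout.

**Assumption 2.1.**

(i) **Data:** $\Omega\subset\mathbb R^d$ is a bounded connected open set with $C^2$ boundary, and $\rho_X$ is a Lipschitz probability density on $\Omega$ with a positive lower bound.

(ii) **Dimensions:** either $d>m\ge1$ or $d=m=2$.

Write $d\mu=\rho_X\,dx$ and $w=\rho_X^{1-2/d}$, so that $w\equiv1$ when $d=2$. For a finite positive measure $\nu$ on $\mathbb R^m$, let $\|\nu\|$ be the $L^2$ norm of its density, or $\infty$ if it has none. For $S\in W^{1,2}(\Omega;\mathbb R^m)$ and a parameter $b>0$, set
$$\mathcal A[S]=\int_\Omega|DS|^2w\,dx,\qquad \mathcal N[S]=\|S_\#\mu\|^2,\qquad \mathcal F[S]=\mathcal A[S]+b\,\mathcal N[S].$$
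Thus $\mathcal E=\mathcal A+\log\mathcal N$. Since $\log t\le t-1$, a minimizer $T$ of $\mathcal E$ with finite energy satisfies
$$\mathcal F[T]=\inf\mathcal F\qquad\text{for }b=1/\mathcal N[T].\tag{2.1}$$

We write $f_E$ or $(f)_E$ for the Lebesgue mean of $f$ over $E$. The uncentered Hardy–Littlewood maximal operator is denoted $M$, with functions on $\Omega$ extended by zero. Positive constants $c,C$ may depend on $\Omega,\rho_X,m$ and $b$.

Let $\gamma_v$ be the centered Gaussian density on $\mathbb R^m$ with covariance $vI$, and let $\gamma_0$ be the unit point mass. For $v>0$ and $g\ge0$ we have $\gamma_v*g\le Mg$. Plancherel's theorem gives the increasing limit
$$\|\nu\|^2=\lim_{\tau\downarrow0}\iint\gamma_\tau(y-y')\,d\nu(y)\,d\nu(y').\tag{2.2}$$
For $v'>v>0$, the Cauchy–Schwarz inequality in the exponent gives
$$\gamma_v(z-y)\le\Big(\frac{v'}{v}\Big)^{m/2}\exp\Big(\frac{|y-y'|^2}{2(v'-v)}\Big)\gamma_{v'}(z-y').\tag{2.3}$$
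Finally, suppose $f\ge0$ and $|\{f>t\}|\le\Lambda/t$ for all $t>0$. Then $(\sqrt f)_U\le2\sqrt{\Lambda/|U|}$, so Jensen's inequality gives
$$\int_U\log(2+f)\,dx\le C|U|\log\Big(2+\frac{\Lambda}{|U|}\Big).\tag{2.4}$$
This applies to $f=Mg$ with $\Lambda=C\|g\|_{L^1}$, and to $f=1/\operatorname{dist}(\cdot,\partial\Omega)$ on $\Omega$.

### 2.2 A variational inequality with noise

Let $S\in W^{1,2}(\Omega;\mathbb R^m)$, $0\le a\in W^{1,2}(\Omega)$ and $U=\{a>0\}$. Define
$$\nu_0=S_\#(\mu|_{\Omega\setminus U}),\qquad \nu_1=\int_U\gamma_{a(x)^2}(\,\cdot-S(x))\,d\mu(x).$$
Then $\nu_0+\nu_1$ is the law of $S(X)+a(X)Z$, where $X\sim\mu$ and $Z$ is an independent standard Gaussian. We also set
$$L[S,a]=\log\Big(2+M\big(a^2+|\nabla a|^2+|DS|^2\big)+\frac1{\operatorname{dist}(\cdot,\partial\Omega)}\Big).$$
This is the logarithm of a weak $L^1$ function, so it lies in $L^p(\Omega)$ for all $p<\infty$.

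**Theorem 2.2.** *For all such $S,a$ and all $0<\delta\le\frac12$,*
$$\inf\mathcal F\le\mathcal A[S]+b\|\nu_0+(1+\delta)\nu_1\|^2+C\int_U\Big(\log\tfrac1\delta\,\big(1+|\nabla a|^2\big)+L[S,a]\Big)dx.\tag{2.5}$$
*When $d>m$ we have the stronger bound*
$$\inf\mathcal F\le\mathcal A[S]+b\|\nu_0+\nu_1\|^2+C\int_U\big(1+|\nabla a|^2\big)dx.\tag{2.6}$$

Taking $S=0$ and $a=1$ shows that maps of finite energy exist. The minimizers of $\mathcal E$ constructed in [7, Section 4.2] therefore satisfy (2.1).

To prove the theorem, we imitate independent noise by a random field whose amplitude and correlation length are both comparable to $a(x)$. Let $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise. For $i=(j,k)\in\mathbb Z\times\mathbb Z^d$, put
$$e_i(x)=a(x)\,\chi(\log_2a(x)-j)\prod_{l=1}^d\chi(2^{-j}x_l-k_l),$$
with $e_i=0$ outside $U$. Call $x$ and $x'$ *linked* if $e_i(x)e_i(x')\neq0$ for some $i$, and write $v(x,x')=\sum_i(e_i(x)-e_i(x'))^2$.

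**Lemma 2.3.** *At most $2^{d+1}$ of the $e_i$ are nonzero at any point, and almost everywhere*
$$\sum_ie_i^2=a^2,\qquad\sum_i|\nabla e_i|\le C(1+|\nabla a|)\mathbf 1_U.$$
*If $x,x'$ are linked, then $|x-x'|\le Ca(x)$ and $v(x,x')\ge c|x-x'|^2$. Otherwise $v(x,x')=a(x)^2+a(x')^2$.*

*Proof.* The sum $\sum_k\chi(t-k)^2$ equals $1$ and has at most two nonzero terms. This gives the overlap bound and both identities. Each $e_i$ is a $C$-Lipschitz function of $(x,a(x))$, and its gradient vanishes almost everywhere on $\{e_i=0\}$. This gives the gradient bound.

For linked points, $a(x')/a(x)\in(\frac14,4)$ and $|x-x'|\le4\sqrt d\,a(x)$. The sum $\sum_k\chi(t-k)\chi(t'-k)$ equals $\cos(\pi(t-t')/2)$ if it has two nonzero terms, and is at most $\chi((t-t')/2)$ otherwise. Hence it is at most $1-c\min\{|t-t'|^2,1\}$. Only scales $2^j\in(a(x)/2,2a(x))$ contribute at $x$, so
$$\sum_ie_i(x)e_i(x')\le a(x)a(x')\Big(1-c\frac{|x-x'|^2}{a(x)^2}\Big).$$
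Expanding the squares in $v(x,x')$ gives its lower bound. $\square$

### 2.3 The case $d>m$

The proof localizes the classical second moment criterion for a Gaussian field to have a square integrable occupation density [5, 9].

*Proof of Theorem 2.2 for $d>m$.* Let $\phi=\sum_ie_ig_i$, where the $g_i$ are independent standard Gaussians in $\mathbb R^m$. By Lemma 2.3 the series converges in mean square in $W^{1,2}$. Since $\phi$ has mean zero,
$$\mathbb E\,\mathcal A[S+\phi]\le\mathcal A[S]+C\int_U(1+|\nabla a|^2)\,dx.$$
By (2.2) and monotone convergence,
$$\mathbb E\,\mathcal N[S+\phi]=\lim_{\tau\downarrow0}\iint\gamma_{\tau+v(x,x')}(S(x)-S(x'))\,d\mu(x)\,d\mu(x').$$
On unlinked pairs $v=a(x)^2+a(x')^2$. Integrating that Gaussian over all pairs gives the double integral in (2.2) for $\nu_0+\nu_1$, so unlinked pairs contribute at most $\|\nu_0+\nu_1\|^2$. Linked pairs contribute at most
$$C\int_U\int_\Omega|x-x'|^{-m}\,dx'\,dx\le C|U|.$$
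Since $\inf\mathcal F\le\mathbb E\,\mathcal F[S+\phi]$, this proves (2.6), and hence (2.5). $\square$

**Remark 2.4.** Let $T$ minimize $\mathcal E$, with $d>m$. Repeat this computation with $S=T$, $a\equiv r$ and the field $(\lambda/r)\phi$. By (2.1),
$$\|\rho_Y\|^2-\|\gamma_{\lambda^2}*\rho_Y\|^2\le C(\lambda^2r^{-2}+r^d\lambda^{-m}).$$
Choosing $r^{d+2}=\lambda^{m+2}$ gives $\int_{|\xi|>1/\lambda}|\widehat{\rho_Y}|^2\le C\lambda^{2(d-m)/(d+2)}$. Thus $\rho_Y\in H^s(\mathbb R^m)$ for all $s<\frac{d-m}{d+2}$. Without the linked pairs we would obtain $H^1$, which suggests why the Sobolev exponent $2m/(m-2)$ appears below.

### 2.4 The case $d=m=2$

Here the integral over linked pairs diverges logarithmically. This reflects the fact that the density produced by a generic smooth fold is not square integrable. We therefore crease the map into nondegenerate pieces first, and then add noise that is too weak to fold any piece.

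*Proof of Theorem 2.2 for $d=m=2$.* Fix $0<\eta\le\frac12$. Put $K=2\sqrt{\log(1/\eta)}$ and $\varepsilon=c_0\eta^2$, where $c_0$ is a sufficiently small constant. Write $u=(S,a)$. We may assume $|U|>0$.

**1. Selection of squares.** Translate the dyadic squares of side at most $1$ by a vector $\omega$, uniformly distributed in $[0,1]^2$. For almost every $\omega$, the restrictions of $u$ to the grid lines agree with its traces and are absolutely continuous, with derivative bounded by $|Du|$. Call a closed grid square $Q\subset\Omega$ of side $\ell_Q$ *good* if
$$\ell_Q^2+\int_Q|Du|^2+\ell_Q\int_{\partial Q}|Du|^2\le\varepsilon^2a_Q^2.\tag{2.7}$$
For a good square, the Poincaré and trace inequalities and integration along $\partial Q$ give
$$\big(|u-u_Q|^2\big)_Q+\sup_{\partial Q}|u-u_Q|^2\le C\varepsilon^2a_Q^2.\tag{2.8}$$

Set $G=(1+M(|Du|^2))^{1/2}$ and
$$r(x)=\min\{\varepsilon a(x)/G(x),\ \operatorname{dist}(x,\partial\Omega),\ 1\}.$$
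Fix a Lebesgue point $x\in U$ of $a$ with $G(x)<\infty$, and let $Q\ni x$ be the grid square of side $\ell\le cr(x)$. Then $Q\subset\Omega$. Summing Poincaré inequalities over the smaller grid squares containing $x$ gives $|a_Q-a(x)|\le C\ell G(x)\le a(x)/2$. By Fubini's theorem, the left side of (2.7) has expectation at most $C\ell^2G(x)^2$. So $Q$ fails to be good with probability at most $C\ell^2/r(x)^2$.

Let $\ell(x)$ be the side of the largest good square containing $x$, or $0$ if there is none. The last bound gives $\mathbb E\log_+(r(x)/\ell(x))\le C$. We fix $\omega$ so that $\int_U\log_+(r(x)/\ell(x))\,dx\le C|U|$.

From now on $Q$ ranges over the maximal good squares. Their interiors are disjoint, and their union $V$ covers almost all of $U$. Let
$$Q'=\{x\in Q:|u(x)-u_Q|\le\sqrt\varepsilon\,a_Q\}.$$
Then $a\ge a_Q/2$ on $Q'$, and (2.8) gives $|Q\setminus Q'|\le C\varepsilon|Q|\le|Q|/2$. Hence $|V|\le2|U|$ and, by the definition of $r$,
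$$\sum_Q|Q|\log\frac{a_Q}{\ell_Q}\le2\int_U\log_+\frac{2a(x)}{\ell(x)}\,dx\le C\int_U\Big(\log\frac1\eta+L[S,a]\Big)dx.\tag{2.9}$$

**2. Smoothing.** In each $Q$, replace $u$ by the harmonic function with the same trace. This defines $\tilde u=(H,\tilde a)\in W^{1,2}$, and no component has larger Dirichlet energy than before. By (2.8) and the maximum principle,
$$|\tilde u-u_Q|\le C\varepsilon a_Q\quad\text{on }Q.\tag{2.10}$$
In particular $a_Q/2\le\tilde a\le2a_Q$ on $Q$, while $\tilde a=0$ almost everywhere outside $V$.

Decompose the interior of $Q$ into Whitney squares $W$. Interior estimates give $|D^k\tilde u|\le C\varepsilon a_Q\ell_W^{-k}$ on $W$ for $k=1,2$. Divide $W$ into $\lceil a_Q/\ell_W\rceil^2$ equal squares $P$. Then $\ell_P$ is comparable to $\ell_W^2/a_Q$, and $D\tilde u$ oscillates by at most $1$ on $P$.

**3. The competitor.** Construct the $e_i$ from $\tilde a$, and let $\phi=\sum_ie_ig_i$. The $g_i$ are now independent standard Gaussians conditioned on $|g_i|\le K$, an event of probability $1-\eta^2$. By Lemma 2.3, every realization of $\phi$ is Lipschitz on $P$ with constant
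$$\kappa_P=CK\big(1+\sup_P|\nabla\tilde a|\big)\ge1.$$

Let $x_P$ be the lower left corner of $P$. Take $\psi_0$ from Lemma A.1, and take $R_P$ from Lemma A.2 with $A=DH(x_P)$ and $\kappa=\kappa_P$. Define
$$\psi(x)=\ell_PR_P\,\psi_0\Big(\frac{x-x_P}{\ell_P}\Big)\quad\text{on }P,$$
and $\psi=0$ elsewhere. On $Q$ we have
$$|D\psi|\le CK(1+|\nabla\tilde a|),\qquad|\psi|\le CK\varepsilon a_Q,\tag{2.11}$$
where the second bound uses $\ell_P\le\ell_W\le\varepsilon a_Q$.

Our competitor is $Y=H+\psi+\phi$. The function $\psi$ vanishes on each $\partial P$, the function $H$ is harmonic in $P$, and $\phi$ has mean zero. The cross terms therefore vanish, and
$$\mathbb E\,\mathcal A[Y]\le\mathcal A[S]+CK^2\int_U(1+|\nabla a|^2)\,dx.\tag{2.12}$$

The triangles of Lemma A.1 rescale to triangles $\Delta\subset P$. On each of these, $Y$ is the sum of a linear map with least singular value at least $3\kappa_P$ and a $(1+\kappa_P)$-Lipschitz map. Hence
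$$|Y(x)-Y(x')|\ge|x-x'|\qquad\text{for }x,x'\in\Delta.\tag{2.13}$$

**4. The repulsion.** Following (2.2), we bound $\iint\mathbb E\,\gamma_\tau(Y(x)-Y(x'))\,d\mu\,d\mu$ uniformly in $\tau$. By (2.13), pairs in the same triangle contribute at most $C|V|$.

The value $\phi(x)$ involves at most eight of the $g_i$, and it involves none for almost every $x\notin V$. The joint law of eight of the $g_i$ is at most $(1-\eta^2)^{-8}\le1+C\eta$ times the unconditioned law. Arguing as in Section 2.3, we find that unlinked pairs contribute at most $\|\nu_0+(1+C\eta)\tilde\nu_1\|^2$, where
$$\tilde\nu_1=\int_V\gamma_{\tilde a(x)^2}\big(\cdot-H(x)-\psi(x)\big)\,d\mu(x).$$

For linked pairs the integrand is at most $C|x-x'|^{-2}$. If $x\in\Delta\subset Q$ is linked to $x'\notin\Delta$, then $\operatorname{dist}(x,\partial\Delta)\le|x-x'|\le Ca_Q$. Integration in $x'$ gives at most $C\log(Ca_Q/\operatorname{dist}(x,\partial\Delta))$. By Lemma A.1, the integral of this over $x\in Q$ is at most
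$$C\sum_{P\subset Q}|P|\log\frac{a_Q}{\ell_P}\le C\sum_{W\subset Q}|W|\log\frac{a_Q}{\ell_W}\le C|Q|\log\frac{a_Q}{\ell_Q}.$$
Using (2.9), we obtain
$$\mathbb E\,\mathcal N[Y]\le\|\nu_0+(1+C\eta)\tilde\nu_1\|^2+C\int_U\Big(\log\frac1\eta+L[S,a]\Big)dx.\tag{2.14}$$

**5. Return to $S$ and $a$.** Let $x\in Q$ and $x'\in Q'$. By (2.10), (2.11) and the choice of $\varepsilon$,
$$|H(x)+\psi(x)-S(x')|+|\tilde a(x)-a(x')|\le C(K\varepsilon+\sqrt\varepsilon)a_Q\le\tfrac\eta8\tilde a(x).$$
So $v=\tilde a(x)^2$ and $v'=(1+\eta)a(x')^2$ satisfy $1+\eta/2\le v'/v\le1+C\eta$, and (2.3) yields
$$\gamma_v\big(\cdot-H(x)-\psi(x)\big)\le(1+C\eta)\,\gamma_{v'}(\,\cdot-S(x')).$$
Average in $x'\in Q'$ and integrate in $x\in Q$, both with respect to $\mu$. Since $\mu(Q)\le(1+C\varepsilon)\mu(Q')$, summing over $Q$ gives
$$\tilde\nu_1\le(1+C\eta)\int_U\gamma_{(1+\eta)a(x)^2}(\,\cdot-S(x))\,d\mu(x).$$
Insert this in (2.14) and combine with (2.12). Applying the result with $a/\sqrt{1+\eta}$ in place of $a$, and with $\eta=c\delta$, proves (2.5). $\square$

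## 3 Regularity of minimizers

Throughout this section $T$ minimizes $\mathcal E$ over $W^{1,2}(\Omega;\mathbb R^m)$, we write $\rho=\rho_Y$, and $b$ is as in (2.1). Constants may also depend on $T$ and on the exponents involved.

**Theorem 3.1 (Regularity).** *Under Assumption 2.1, every minimizer $T$ has the following properties.*

(i) *If $m\le2$, then $\rho_Y\in L^p(\mathbb R^m)$ and $T\in W^{1,p}(\Omega;\mathbb R^m)$ for all $p<\infty$. In particular, $T\in C^{0,\alpha}(\overline\Omega)$ for all $\alpha<1$, and the support $T(\overline\Omega)$ of $\rho_Y$ is compact and connected.*

(ii) *If $d=m=2$, then also $1/|\det DT|\in L^p(\Omega)$ for all $p<\infty$.*

(iii) *If $m\ge3$, then $\rho_Y\in L^q$ for $2\le q<\frac{2m}{m-2}$, and $T\in W^{1,p}$ for $2\le p<\frac{2(m+2)}{m-2}$.*

(iv) *If $m=3$, then $T\in C^{0,\alpha}(\overline\Omega)$ for all $\alpha<\frac45$.*

The proof rests on Propositions 3.3 and 3.5, which we establish first.

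### 3.1 From the density to the gradient

Fix a small $r_0\in(0,1)$. For $x_0\in\overline\Omega$ and $r\le r_0$, write $\Omega_r=\Omega\cap B(x_0,r)$, so that $|\Omega_r|\ge cr^d$. Let $H$ minimize $\mathcal A$ among maps equal to $T$ on $\Omega\setminus\Omega_r$. Then
$$\mathcal A[T]=\mathcal A[H]+\mathcal A[T-H].\tag{3.1}$$
The components of $H$ solve $\operatorname{div}(w\nabla H)=0$ in $\Omega_r$, with zero Neumann data on $\partial\Omega\cap B(x_0,r)$. Since $w$ is Lipschitz and $\partial\Omega$ is $C^2$, the standard gradient estimate for this problem [15] gives
$$\sup_{\Omega_{r/2}}|DH|^2\le C\big(|DH|^2\big)_{\Omega_r}\le C\big(|DT|^2\big)_{\Omega_r}.\tag{3.2}$$

**Lemma 3.2.** *With $f=(M\rho)\circ T+L[T,0]$, we have*
$$\int_{\Omega_r}|DT-DH|^2\,dx\le C\int_{\Omega_r}f\,dx.$$

*Proof.* Apply (2.5) with $S=H$, $\delta=\frac12$ and $a=\kappa|T-H|$. Fix $\kappa>0$ so small that the term containing $|\nabla a|^2$ is at most $\frac12\mathcal A[T-H]$. We have $U\subset\Omega_r$. Also $\nu_0\le\rho$, because $H=T$ outside $U$.

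On $U$, inequality (2.3) gives $\gamma_{a^2}(\cdot-H)\le C\gamma_{2a^2}(\cdot-T)$. Let $\rho_U\le\rho$ be the density of $T_\#(\mu|_U)$. For $g\ge0$ it follows that
$$\int g\,\nu_1\,dy\le C\int_U(Mg)(T)\,d\mu=C\int\rho_U\,Mg\,dy.$$
Duality and the maximal theorem give $\|\nu_1\|^2\le C\|\rho_U\|^2\le C\int\rho_UM\rho$. Taking also $g=\rho$, we find
$$\|\nu_0+\tfrac32\nu_1\|^2\le\|\rho\|^2+C\int_{\Omega_r}(M\rho)(T)\,dx.$$

Next, let $E=a^2+|\nabla a|^2+2|DT-DH|^2$. Then $L[H,a]\le CL[T,0]+\log(2+ME)$. By (3.1) and Poincaré's inequality, $\|E\|_{L^1}\le C\int_{\Omega_r}|DT|^2$. Hence (2.4) gives
$$\int_{\Omega_r}\log(2+ME)\le C|\Omega_r|\log\big(2+(|DT|^2)_{\Omega_r}\big)\le C\int_{\Omega_r}L[T,0].$$
Substituting these bounds in (2.5), and using (2.1) and (3.1), proves the lemma. $\square$

We turn this comparison into an $L^p$ bound by the method of Caffarelli and Peral [6], in the exit radius form of [1].

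**Proposition 3.3.** *If $\rho\in L^q$ with $2\le q<\infty$, then $DT\in L^{2(q-1)}(\Omega)$.*

*Proof.* We may assume $s=q-1>1$. Since
$$\int_\Omega(M\rho)(T)^s\,d\mu=\int(M\rho)^{q-1}\rho\,dy\le C\|\rho\|_{L^q}^q,$$
we have $f\in L^s(\Omega)$. Let $G=|DT|^2$ and $F=G+f/\varepsilon$, with $\varepsilon>0$ to be chosen.

For $t\ge t_0(\varepsilon)$, the mean of $F$ over $\Omega\cap B(x,r)$ is below $t$ whenever $x\in\Omega$ and $r\ge r_0/10$. So almost every point of $\{G>t\}$ is the center of a largest ball on which this mean equals $t$, and its radius is below $r_0/10$. Vitali's lemma selects disjoint balls $B_i$ of this kind such that the $5B_i$ cover almost all of $\{G>t\}$.

The mean of $F$ over $\Omega\cap10B_i$ is at most $t$. If $H_i$ is the replacement on that set, (3.2) gives $G\le C_0t+2|DT-DH_i|^2$ on $\Omega\cap5B_i$, with $C_0\ge1$. By Lemma 3.2,
$$\int_\Omega(G-C_0t)_+\le C\varepsilon t\sum_i|\Omega\cap B_i|\le C\varepsilon\int_\Omega\Big[\big(G-\tfrac t4\big)_++\big(\tfrac f\varepsilon-\tfrac t4\big)_+\Big].$$
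The last step uses $\frac t2|\Omega\cap B_i|=\int_{\Omega\cap B_i}(F-\frac t2)$. The constants $C_0$ and $C$ do not depend on $\varepsilon$.

Let $I(k)=\int_0^kt^{s-2}\int_\Omega(G-t)_+\,dx\,dt$, which is finite and nondecreasing in $k$. Multiplying the last display by $t^{s-2}$ and integrating over $(t_0,k)$ gives
$$I(C_0k)\le C\varepsilon I(k/4)+C_\varepsilon,$$
with $C_\varepsilon$ independent of $k$. For small $\varepsilon$ we absorb the first term on the right, so $I$ is bounded. Its limit is $\frac1{s(s-1)}\int_\Omega G^s$. $\square$

### 3.2 From the gradient to the density

We now let the amplitude of the noise depend on the position in the plot. The next lemma measures the resulting drop in repulsion. It is essential that the error is quadratic in $\theta$.

**Lemma 3.4.** *Let $0<\theta\le\frac1{16}$. Let $A:\mathbb R^m\to[0,\infty)$ be $\theta$-Lipschitz, with $\nabla(A^2)$ being $\theta^2$-Lipschitz. Set $O=\{A>0\}$ and*
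$$\rho_A=\int\gamma_{A(y)^2}(\,\cdot-y)\rho(y)\,dy,\qquad\bar\rho(y)=(\rho)_{B(y,A(y))}\quad(y\in O).$$
*Then*
$$\|\rho_A\|^2\le\|\rho\|^2-c\int_O(\rho-\bar\rho)^2\,dy+C\theta^2\int_O\rho\,M\rho\,dy.$$

*Proof.* Let $k(y,y')=\gamma_{A(y)^2+A(y')^2}(y-y')$. Then $\|\rho_A\|^2$ equals $\int_{O^c}\rho^2$ plus the integral of $k(y,y')\rho(y)\rho(y')$ over pairs with at least one point in $O$. Call such a pair *near* if $8\theta|y-y'|<\min\{A(y),A(y')\}$, and *far* otherwise.

For a far pair with $A(y)\ge A(y')$, the Lipschitz bound gives $A(y)\le9\theta|y-y'|$. Hence $k(y,y')\le Ce^{-c/\theta^2}\gamma_{4A(y)^2}(y-y')$. By symmetry, the far pairs contribute at most $C\theta^2\int_O\rho M\rho$.

For near pairs, fix $y\in O$ and write $y'=y+A(y)z$. On the ball $|z|\le1/(8\theta)$ we have $A(y)^2+A(y')^2=A(y)^2(2+s(z))$, where
$$|s(z)-\zeta\cdot z|\le\tfrac12\theta^2|z|^2,\qquad\zeta=2\nabla A(y).$$
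In particular $|s(z)|\le3\theta|z|\le\frac38$. Now $k\,dy'=\gamma_{2+s(z)}(z)\,dz$, and Taylor expansion in the variance gives
$$\gamma_{2+s(z)}(z)\le\gamma_2(z)+(\zeta\cdot z)\,\partial_v\gamma_v(z)\big|_{v=2}+C\theta^2e^{-|z|^2/6}.$$
The middle term is odd in $z$. Integrating over the whole ball shows that the integral of $k(y,\cdot)$ over the points near $y$ is at most $1+C\theta^2$. By symmetry,
$$\iint_{\rm near}k\,\rho(y)\rho(y')\le(1+C\theta^2)\int_O\rho^2-\frac12\iint_{\rm near}k\,(\rho(y)-\rho(y'))^2.$$
Every $y'\in B(y,A(y))$ is near $y$ and satisfies $k(y,y')\ge cA(y)^{-m}$. By Jensen's inequality, the last double integral is at least $c\int_O(\rho-\bar\rho)^2$. Since $\rho\le M\rho$ almost everywhere, the lemma follows. $\square$

**Proposition 3.5.** *If $\rho\in L^q$ with $2\le q<\infty$, then $\rho\in L^{\tilde q}$ whenever*
$$2\le\tilde q<2+\frac{2q(q-1)}{2q+m}=q+\frac{2m-(m-2)q}{2q+m}.\tag{3.3}$$

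*Proof.* We may assume that $\rho$ is not essentially bounded. For large $t$, let $\theta=t^{-1/2}$ and $O=\{M(\rho^q)>t^q\}$. This set is open, $|O|\le Ct^{-q}$, and $\rho\le t$ almost everywhere outside it.

The regularized distance [20, Chapter VI, Theorem 2] is a smooth function on $O$, comparable to $\operatorname{dist}(\cdot,O^c)$, whose derivatives of order $j$ are bounded by $C_j\operatorname{dist}(\cdot,O^c)^{1-j}$. The constants do not depend on $O$. Multiplying it by $c\theta$ and extending by zero, we obtain a function $A$ as in Lemma 3.4 with
$$c\theta\operatorname{dist}(y,O^c)\le A(y)\le\theta\operatorname{dist}(y,O^c)\le C.$$

Apply (2.5) with $S=T$, $a=A\circ T$ and $\delta=t^{-q}$. Then $U=T^{-1}(O)$, $|\nabla a|\le\theta|DT|$ and $\nu_0+\nu_1=\rho_A$. Lemma 3.4 shows that $\|\rho_A\|\le C$, so the factor $1+\delta$ costs at most $Ct^{-q}$. By (2.1) and Lemma 3.4,
$$\int_O(\rho-\bar\rho)^2\le C\Big(t^{-q}+\theta^2\int_O\rho M\rho+\log t\int_U\big(1+\theta^2|DT|^2\big)+\int_UL[T,a]\Big).$$
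Hölder's inequality, the maximal theorem and Proposition 3.3 give
$$|U|\le C\int_O\rho\le Ct^{1-q},\qquad\int_O\rho M\rho\le Ct^{2-q},\qquad\int_U|DT|^2\le C|U|^{\frac{q-2}{q-1}}\le Ct^{2-q}.$$
By (2.4), $\int_UL[T,a]\le C|U|\log(2+1/|U|)\le Ct^{1-q}\log t$. Therefore
$$\int_O(\rho-\bar\rho)^2\,dy\le Ct^{1-q}\log t.\tag{3.4}$$

For $y\in O$, the ball $B(y,2\operatorname{dist}(y,O^c))$ meets $O^c$, so the mean of $\rho^q$ over it is at most $t^q$. Passing to the smaller ball $B(y,A(y))$ gives
$$\bar\rho(y)\le C_1\theta^{-m/q}t=C_1t^{1+m/(2q)},$$
with $C_1\ge1$. Put $\lambda=2C_1t^{1+m/(2q)}$. Almost every point of $\{\rho>\lambda\}$ lies in $O$ and satisfies $\rho\le2(\rho-\bar\rho)$. By (3.4), for all large $\lambda$,
$$\int_{\{\rho>\lambda\}}\rho^2\,dy\le C\lambda^{-\frac{2q(q-1)}{2q+m}}\log\lambda.$$
Multiplying by $\lambda^{\tilde q-3}$ and integrating in $\lambda$ completes the proof. $\square$

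### 3.3 Proof of Theorem 3.1

**Parts (i) and (iii).** Let $\bar q\ge2$ be the supremum of the exponents $q$ with $\rho\in L^q$. Suppose $\bar q$ is finite and $(m-2)\bar q<2m$. Then the upper limit in (3.3) exceeds $\bar q$ for all $q$ sufficiently close to $\bar q$, which is a contradiction. So $\bar q=\infty$ for $m\le2$, and $\bar q\ge\frac{2m}{m-2}$ for $m\ge3$. The claims about $T$ follow from Proposition 3.3 and the Sobolev embedding theorem.

**Part (ii).** Since $T\in W^{1,p}$ with $p>2$, the area formula applies. The image of $\{\det DT=0\}$ is null, and $T_\#\mu$ is absolutely continuous, so $\det DT\ne0$ almost everywhere. The area formula then gives $\rho(y)=\sum_{T(x)=y}\rho_X(x)/|\det DT(x)|$ for almost every $y$. Null sets have null preimages, so
$$\frac{\rho_X}{|\det DT|}\le\rho\circ T\qquad\text{almost everywhere.}\tag{3.5}$$
Thus $\int_\Omega|\det DT|^{-p}\,dx\le C\int\rho^{p+1}\,dy<\infty$.

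**Part (iv).** Here $d\ge4$. Fix $2<q<6$, and put $\beta=3/q$ and $\alpha=2/(2+\beta)$. With $H$ as in Section 3.1, apply (2.6) to $S=H$ and
$$a(x)=r^\alpha\big(1-|x-x_0|/r\big)_+^{3/5}.$$
We have $\nu_0\le\rho$ and $\int|\nabla a|^2\le Cr^{d-2+2\alpha}$. Since $\rho\in L^q$, the inequalities of Hölder and Minkowski give
$$\int\rho\,\nu_1\le C\int_{\Omega_r}a^{-\beta}\le Cr^{d-2+2\alpha},\qquad\|\nu_1\|^2\le C\Big(\int_{\Omega_r}a^{-3/2}\Big)^2\le Cr^{2d-3\alpha}\le Cr^d.$$
Hence $\mathcal A[T-H]\le Cr^{d-2+2\alpha}$. Together with (3.2), this yields
$$\int_{\Omega_s}|DT|^2\le C\Big(\frac sr\Big)^d\int_{\Omega_r}|DT|^2+Cr^{d-2+2\alpha}\qquad(0<s\le r\le r_0).$$
Because $\alpha<1$, iterating with a small fixed ratio $s/r$ gives $\int_{\Omega_s}|DT|^2\le Cs^{d-2+2\alpha}$, uniformly in $x_0\in\overline\Omega$. By Morrey's Dirichlet growth theorem [10, Chapter III], this implies $T\in C^{0,\alpha}(\overline\Omega)$. Finally, $\alpha\uparrow\frac45$ as $q\uparrow6$. $\square$

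## 4 Folding in two dimensions

One might expect planar data with a smooth density to be drawn by a diffeomorphism. This already fails for one Gaussian cluster.

**Theorem 4.1 (Folding).** *Let $d=m=2$, let $\Omega=B_R$ with $R\ge15$, and let $\rho_X$ be proportional to $e^{-|x|^2/2}$. For every minimizer $T$ of $\mathcal E$, the Jacobian $\det DT$ takes each sign on a set of positive measure. Moreover, there is a relatively closed set $\Gamma\subset\Omega$ with $\mathcal H^1(\Gamma)>0$ such that $T$ is not $C^{1,\beta}$ in any neighborhood of any point of $\Gamma$, for any $\beta>0$.*

*Proof.* Write $\rho_X=\frac{Z}{2\pi}e^{-|x|^2/2}$, where $Z\ge1$. Since $\min_{\lambda>0}\mathcal E[\lambda S]=1+\log(\mathcal A[S]\mathcal N[S])$, the map $T$ minimizes the product $\mathcal A\mathcal N$.

**1. A folded map.** Let $S(x)=x$ for $|x|\le\sqrt2$, and $S(x)=2x/|x|^2$ otherwise. Then $|DS|^2=2|\det DS|$, and $S$ covers $B_{\sqrt2}$ at most twice, so $\mathcal A[S]\le8\pi$. With $u=|y|^2/2\in(0,1)$, the density of $S_\#\mu$ is at most
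$$\frac Z{2\pi}\big(e^{-u}+u^{-2}e^{-1/u}\big)\le\frac{Z}{2\pi}\cdot\frac54.$$
To check this inequality, note that $e^{-u}$ decreases, while $u^{-2}e^{-1/u}$ increases up to its maximum at $u=\frac12$. Bounding the two terms separately on the intervals with endpoints $0,\,0.2,\,0.3,\,0.35,\,1$ gives the bounds $1.17,\,1.22,\,1.21,\,1.25$. Hence $\mathcal A[S]\mathcal N[S]\le5Z$.

**2. Maps without folds.** Suppose $\det DT$ has one sign almost everywhere. After a reflection it is positive, so $J(r)=\int_{B_r}\det DT$ increases with $r$. For almost every $r$, Stokes' theorem and Wirtinger's inequality give
$$J(r)\le\frac r2\int_{\partial B_r}|DT|^2.$$
Also $|DT|^2\ge2\det DT$. It follows that
$$\mathcal A[T]\ge2J(3)+\int_3^R\frac{2J(r)}r\,dr\ge2J(3)(1+\log5).$$
By (3.5) and the Cauchy–Schwarz inequality,
$$\mathcal N[T]=\int_\Omega\rho_Y(T)\,d\mu\ge\int_{B_3}\frac{\rho_X^2}{\det DT}\,dx\ge\frac{\mu(B_3)^2}{J(3)}.$$
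Therefore $\mathcal A[T]\mathcal N[T]\ge2Z^2(1-e^{-9/2})^2(1+\log5)>5.1Z$, contradicting Step 1.

**3. The crease set.** Let $\Gamma$ consist of the points having no neighborhood on which $\det DT$ has one sign almost everywhere. This set is relatively closed. If $\mathcal H^1(\Gamma)=0$, then $\Omega\setminus\Gamma$ is connected and has full measure, so the sign is constant. Step 2 excludes this.

Suppose $T$ is $C^{1,\beta}$ near some $x_0\in\Gamma$, with $0<\beta\le1$. Then $\det DT(x_0)=0$, so $|\det DT(x)|\le C|x-x_0|^\beta$ nearby. Thus $1/|\det DT|\notin L^{2/\beta}$, which contradicts Theorem 3.1(ii). $\square$

**Remark 4.2.** The domain and density in Theorem 4.1 are real analytic. No smoothness assumption on the data can therefore raise the Hölder threshold in Theorem 3.1(i) when $d=m=2$. This differs from the model of [17], whose minimizers are as smooth as the data allow.

## 5 Conclusion and future work

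Planar minimizers of the continuum SNE energy never tear the data, whatever its dimension $d\geq2$, and their densities have finite $L^p$ norms of every order. They can nevertheless fold, and for planar data no fold is $C^{1,\beta}$. These results concern global minimizers of the continuum energy. We have not studied convergence of discrete minimizers or the output of gradient descent.

### 5.1 Future work

- **(P1)** For $m=2$, is $\rho_Y$ bounded, and is $T$ Lipschitz? Our iteration does not reach these endpoints.
- **(P2)** Can creases occur when $d>m$? Remark 2.4 suggests that extra data dimensions improve regularity.
- **(P3)** Is the exponent $2m/(m-2)$ sharp, and does Theorem 2.2 extend to $d=m\ge3$? The boundary estimate in (2.8) is special to two dimensions.

## Appendix A. A piecewise affine folding map

We record the two elementary facts used in Section 2.4. The first is a simple variant of the constructions in [8]. The second is a standard argument from smoothed analysis [18].

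**Lemma A.1.** *There exist a Lipschitz map $\psi_0:[0,1]^2\to\mathbb R^2$ vanishing on the boundary, a finite set $\mathcal B$ of invertible matrices, and a partition of almost all of $[0,1]^2$ into open triangles $\Delta$, such that $D\psi_0$ is a constant element of $\mathcal B$ on each $\Delta$ and*
$$\sum_\Delta\int_\Delta\log\frac1{\operatorname{dist}(x,\partial\Delta)}\,dx<\infty.$$

*Proof.* Let the first component be the distance to the boundary of the square. The diagonals cut the square into four regions, and on each of them its gradient is $(\pm1,0)$ or $(0,\pm1)$.

Take a Whitney decomposition of each region into squares with sides parallel to those diagonals. On each Whitney square, let the second component be the distance to the boundary of that square, and set it to zero elsewhere. The diagonals of the Whitney square cut it into four triangles $\Delta$, on which this component has gradient $(\pm1,\pm1)/\sqrt2$. The two gradients are always linearly independent.

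There are at most $C2^k$ Whitney squares of side $2^{-k}$, so the sum is bounded by $C\sum_k(k+1)2^{-k}$. $\square$

**Lemma A.2.** *There is a constant $C$ such that, for all $A\in\mathbb R^{2\times2}$ and $\kappa>0$, some matrix $R$ with $|R|\le C\kappa$ satisfies*
$$|(A+RB)z|\ge3\kappa|z|\qquad\text{for all }B\in\mathcal B,\ z\in\mathbb R^2.$$

*Proof.* Choose the entries of $R$ independently and uniformly in $[-\Lambda,\Lambda]$. Given one column of $AB^{-1}+R$, the other lies within distance $t$ of its span with probability at most $Ct/\Lambda$, uniformly in $A$. If $\Lambda$ is a large multiple of $t$, a union bound gives an $R$ that avoids these events for both columns and all $B\in\mathcal B$. For this $R$,
$$|(A+RB)z|=|(AB^{-1}+R)Bz|\ge t\max_i|(Bz)_i|\ge ct|z|.$$
Take $t=3\kappa/c$. $\square$
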